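\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\mc}{\mathsf{MC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\on}{\{-1,1\}}

\title{Local Randomizers Give a Large-Margin Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit PAC learning with local differential privacy (LDP) and no interaction. Daniely and Feldman proved that learning a negation-closed class $C$ in this model takes $\Omega(\mc(C)^{2/3}/e^\eps)$ examples, where $\mc(C)$ is the margin complexity of $C$. Their proof simulates the learner by statistical queries, extracts correlated functions from those queries, and then invokes a theorem that turns correlations into a margin.

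We give a self-contained one-page proof that needs neither the simulation nor the correlation theorem. The likelihood ratios of the learner's own randomizers already form a large-margin embedding: privacy bounds its norm and accuracy bounds its margin. This gives the stronger bound $\frac23\mc(C)/e^\eps$. A few more lines make the dependence on $\mc(C)$ quadratic, which is optimal. The same argument applies to statistical queries and to bounded communication.
\end{abstract}

\section{Overview}
We study a server that learns a Boolean function from $n$ users, each holding one random labeled example. Under local differential privacy \cite{KLNRS11} the server never sees an example. It sends each user a query, which is a randomized map whose output distribution depends only weakly on its input, and it receives the output of that map. The protocol is \emph{non-interactive} if all queries are chosen before any response arrives. It is \emph{label-non-adaptive} if this is required only of the queries that look at the label.

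Daniely and Feldman \cite{DF19} showed that these restrictions can be exponentially costly. Their main theorem says that a label-non-adaptive, distribution-independent learner for a class $C$ closed under negation needs $\Omega(\mc(C)^{2/3}/e^\eps)$ examples. Here $1/\mc(C)$ is the best margin with which a single embedding of the domain linearly separates every function in $C$. Their proof has three parts:
\begin{enumerate}
\item The LDP learner is simulated by a statistical query (SQ) algorithm, using the rejection sampling reduction of Kasiviswanathan et al.~\cite{KLNRS11}.
\item A comparison of the targets $f$ and $-f$ shows that, with constant probability, one of the statistical queries is correlated with $f$.
\item A theorem of Feldman \cite{Fel08}, as sharpened by Kallweit and Simon \cite{KS11} and extended to random sets of functions, converts these correlations into a bound on $\mc(C)$.
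\end{enumerate}
The first and third parts are separate theorems, quoted there without proof. It is natural to ask whether the embedding can instead be read directly from the protocol.

\subsection{Our results}
We show that it can. The complete argument is about as long as the second part alone, and its conclusion is stronger.

\begin{thm}\label{thm:main}
Suppose that $C$ is closed under negation, and that a label-non-adaptive $\eps$-LDP algorithm on $n$ examples achieves error below $1/2$ with probability at least $2/3$, for every target in $C$ and every distribution. Then
\[
n\ \ge\ \frac{2\,\mc(C)}{3e^\eps}.
\]
In particular, since $\mc(C)\ge1$, we have $n=\Omega(\mc(C)^{2/3}/e^\eps)$.
\end{thm}

The last assertion is Theorem~1.1 of \cite{DF19}. Our proof consists of Lemma~\ref{lem:hull} and the argument that follows it in Section~\ref{sec:lower}. Nothing in the later sections is needed for it. If Pinsker's inequality is also allowed, the same method gives the optimal exponent.

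\begin{thm}\label{thm:quad}
Under the assumptions of Theorem~\ref{thm:main},
\[
\mc(C)^2\ \le\ \tfrac92\, n\,(e^\eps-1)\min\{e^\eps-1,\,2\}.
\]
Thus $n=\Omega(\mc(C)^2/\eps^2)$ for $\eps\in(0,1]$. This bound is attained, up to a constant factor, by classes of arbitrarily large margin complexity.
\end{thm}

\paragraph{Techniques:}
We map a point $x$ to the change in the users' response distributions caused by flipping the label of $x$. Privacy makes this vector $\psi_x$ short. By linearity, the average of $f(x)\psi_x$ under a distribution $D$ is the difference between the response distributions for the targets $f$ and $-f$. A learner has to tell these targets apart, so the average is long. Since this holds for every $D$, the convex hull of the vectors $f(x)\psi_x$ is far from the origin. Its nearest point to the origin is the required separator.

\paragraph{Corollaries:}
The exponential lower bounds of \cite{DF19} for halfspaces and decision lists follow as before (Section~\ref{sec:apps}). Section~\ref{sec:other} gives short proofs of the analogous bounds for limited communication and for statistical queries.

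\subsection{Related work}
The closest work is \cite{DF19}, which contains the only earlier proof of the theorem that we know of. We take from it the comparison of $f$ with $-f$. Isolating the part of a query that changes with the label goes back to Bshouty and Feldman \cite{BF02}, and the link between correlation under every distribution and margin is from \cite{Fel08,KS11}. Likelihood ratios with respect to a fixed input appear in \cite{KLNRS11}, where they drive the rejection sampler. The nearest-point argument is the classical geometry of support vector machines (see, e.g., \cite{BB00}). Our contribution is to use the likelihood ratios themselves as the embedding, with the learner's random seed as part of the coordinate index. This removes both reductions and handles randomized learners at no extra cost.

The divergence estimate behind Theorem~\ref{thm:quad} follows Duchi, Jordan and Wainwright \cite{DJW13}. Edmonds, Nikolov and Ullman \cite{ENU20} and Edmonds, Nikolov and Pitassi \cite{ENP22} combine estimates of this kind with duality for factorization norms. They obtain quadratic lower bounds for other non-interactive tasks: linear queries, agnostic learning and refutation. Their proofs build families of hard distributions from an optimal dual solution, whereas we write down an embedding. Dagan and Feldman \cite{DaF20} show that a large margin does not suffice for efficient fully non-interactive learning to small error.

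\section{Preliminaries}\label{sec:prelims}
Throughout, $C$ is a nonempty class of $\on$-valued functions on a finite domain $X$, and $Z=X\times\on$. Infinite domains are covered in Remark~\ref{rem:infinite}. The class is \emph{closed under negation} if $-f\in C$ whenever $f\in C$.

The total variation distance $\TV(p,q)=\frac12\sum_w|p(w)-q(w)|$ is the least probability of disagreement in a coupling of $p$ and $q$. Coupling coordinate by coordinate shows that it is subadditive on product distributions.

\paragraph{Local differential privacy:}
For a randomized map $R$ on $Z$, let $R(w\mid z)$ be the probability of output $w$ on input $z$.

\begin{defn}[\cite{KLNRS11}]
The map $R$ is an \emph{$\eps$-local randomizer} if $R(w\mid z)\le e^\eps R(w\mid z')$ for all $w,z,z'$. An \emph{$\eps$-LDP algorithm} sees its examples only through queries, each of which applies an $\eps$-local randomizer to one example. It is \emph{label-non-adaptive} if the queries whose randomizers depend on the label are determined by the algorithm's random seed alone.
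\end{defn}

As in the bounds of \cite[Section~2]{DF19}, each example is queried once. Several queries to one example that are fixed in advance and have total privacy cost $\eps$ count as a single query. Remark~\ref{rem:once} explains why the theorem needs this convention. We discard responses that never occur, so that $R(w\mid z)>0$ for all $w$ and $z$.

\paragraph{PAC learning and margin complexity:}
For a target $f$ and a distribution $D$ on $X$, the examples are independent copies of $(x,f(x))$ with $x\sim D$. The error of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$. We say that a run \emph{succeeds} if its output has error below $1/2$.

\begin{defn}\label{def:mc}
The \emph{margin complexity} $\mc(C)$ is the least $M>0$ for which there are vectors $(\Psi(x))_{x\in X}$ and $(u_f)_{f\in C}$ in the unit ball of some $\R^d$ with $f(x)\langle u_f,\Psi(x)\rangle\ge1/M$ for all $f\in C$ and $x\in X$.
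\end{defn}

By the Cauchy--Schwarz inequality, $\mc(C)\ge 1$. We will use one standard fact about margins.

\begin{lem}\label{lem:hull}
Let $(\psi_x)_{x\in X}$ be vectors of norm at most $B$ in a real Hilbert space. If $\|\E_{x\sim D}[f(x)\psi_x]\|\ge\gamma>0$ for every $f\in C$ and every distribution $D$, then $\mc(C)\le B/\gamma$.
\end{lem}
\begin{proof}
Fix $f$ and let $v$ be the shortest vector in the convex hull of $\{f(x)\psi_x: x\in X\}$. By assumption, $\|v\|\ge\gamma$. For each $x$, the function $t\mapsto\|v+t(f(x)\psi_x-v)\|^2$ on $[0,1]$ is minimized at $0$. Its derivative there is nonnegative, that is, $\langle v,f(x)\psi_x\rangle\ge\|v\|^2$. So $u_f=v/\|v\|$ and $\Psi(x)=\psi_x/B$ achieve margin $\gamma/B$. These vectors lie in the span of the $\psi_x$, which is finite-dimensional.
\end{proof}

\section{The lower bound for label-non-adaptive algorithms}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
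Let $\A$ be the learner and $r$ its seed. Let $R^r_1,\dots,R^r_n$ be its label-dependent randomizers, padded with constant maps if there are fewer than $n$. All other queries see only fresh unlabeled points. Hence, given $r$ and the responses to $R^r_1,\dots,R^r_n$, the distribution of the output does not depend on the target.

\medskip\noindent\emph{The responses distinguish $f$ from $-f$.}
Given $f\in C$, $D$ and $r$, these $n$ responses are independent. The $i$-th has distribution
\[
p^r_i(w)=\E_{x\sim D}\big[R^r_i(w\mid x,f(x))\big]
\qquad\text{or}\qquad
q^r_i(w)=\E_{x\sim D}\big[R^r_i(w\mid x,-f(x))\big]
\]
according to whether the target is $f$ or $-f$. Let $p^r$ and $q^r$ be the two product distributions.

Run $\A$ on both targets with the same seed $r$. Couple the response vectors so that, given $r$, they differ with probability $\TV(p^r,q^r)$. When they agree, the outputs have the same conditional distribution, and we couple them to be equal. Each run succeeds with probability at least $2/3$, so both succeed with probability at least $1/3$. In that event the response vectors differ, because no hypothesis has error below $1/2$ for both $f$ and $-f$. Therefore
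\begin{equation}\label{eq:tv}
\frac13\ \le\ \E_r\,\TV(p^r,q^r)\ \le\ \E_r\sum_{i=1}^n\TV(p^r_i,q^r_i).
\end{equation}

\medskip\noindent\emph{The embedding.}
Fix any $z_0\in Z$. Draw the seed $r$, an independent uniform index $i\in\{1,\dots,n\}$, and a response $w\sim R^r_i(\cdot\mid z_0)$. In the $L^2$ space of this random triple, define
\[
\psi_x(r,i,w)=\frac{R^r_i(w\mid x,1)-R^r_i(w\mid x,-1)}{R^r_i(w\mid z_0)}.
\]
This vector depends on neither $f$ nor $D$. By privacy, each of its values is a difference of two numbers in $[0,e^\eps]$. So $\|\psi_x\|\le e^\eps$.

Now take any $f\in C$ and $D$, and let $v=\E_{x\sim D}[f(x)\psi_x]$. Multiplying the numerator of $\psi_x$ by $f(x)$ turns it into $R^r_i(w\mid x,f(x))-R^r_i(w\mid x,-f(x))$. Hence
\[
v(r,i,w)=\frac{p^r_i(w)-q^r_i(w)}{R^r_i(w\mid z_0)}.
\]
The denominator cancels when we average over $w$, so \eqref{eq:tv} gives
\[
\|v\|\ \ge\ \E_{r,i,w}|v(r,i,w)|\ =\ \frac1n\,\E_r\sum_{i=1}^n\sum_w|p^r_i(w)-q^r_i(w)|\ \ge\ \frac{2}{3n}.
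\]
By Lemma~\ref{lem:hull}, $\mc(C)\le\frac32\,ne^\eps$.
\end{proof}

\begin{rem}\label{rem:infinite}
For continuous responses, read the ratios in $\psi_x$ as densities with respect to $R^r_i(\cdot\mid z_0)$. For infinite $X$, use the closed convex hull in Lemma~\ref{lem:hull}; this gives the same margin in a Hilbert space. If $C$ is finite, projecting onto the span of the $u_f$ returns us to $\R^d$. If $C$ is infinite, Definition~\ref{def:mc} has to be read in a Hilbert space in any case, since the $u_f$ are pairwise at distance at least $2/M$.
\end{rem}

\subsection{Applications}\label{sec:apps}
Halfspaces over $\{0,1\}^d$ have margin complexity $2^{\Omega(d)}$ \cite{GHR92,She08}, and decision lists over $\{0,1\}^d$ have margin complexity $2^{\Omega(d^{1/3})}$ \cite{BVW07}. Both classes are closed under negation, so Theorem~\ref{thm:main} recovers the following.

\begin{cor}[\cite{DF19}]
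A label-non-adaptive $\eps$-LDP learner that succeeds with probability at least $2/3$ on every target and distribution needs $2^{\Omega(d)}/e^\eps$ examples for halfspaces and $2^{\Omega(d^{1/3})}/e^\eps$ examples for decision lists.
\end{cor}

With interaction, $\mathrm{poly}(d/(\eps\alpha))$ examples suffice to learn either class to error $\alpha$ when $\eps\le1$ (see \cite[Section~3.1]{DF19}).

\section{An optimal quadratic bound}\label{sec:quad}
The proof above loses a factor by adding up total variation distances over the users. We now add up Kullback--Leibler divergences instead.

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:quad}]
Keep the notation of Section~\ref{sec:lower}, and put
\[
\mu^r_i(w)=\min_z R^r_i(w\mid z),\qquad
\Delta^r_{i,x}(w)=R^r_i(w\mid x,1)-R^r_i(w\mid x,-1).
\]
This time let $\psi_x(r,i,w)=\Delta^r_{i,x}(w)/\sqrt{\mu^r_i(w)}$, in the Hilbert space with norm $\|v\|^2=\E_r\sum_{i,w}v(r,i,w)^2$.

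Privacy gives $|\Delta^r_{i,x}(w)|\le(e^\eps-1)\mu^r_i(w)$. Also $\sum_w\mu^r_i(w)\le1$ and $\sum_w|\Delta^r_{i,x}(w)|\le2$. Hence
\[
\|\psi_x\|^2\ \le\ (e^\eps-1)\,\E_r\sum_{i,w}|\Delta^r_{i,x}(w)|\ \le\ n(e^\eps-1)\min\{e^\eps-1,2\}.
\]

Recall that $\KL$ is additive on product distributions and that
\[
2\,\TV(p,q)^2\ \le\ \KL(p\,\|\,q)\ \le\ \sum_w\frac{(p(w)-q(w))^2}{q(w)}.
\]
The first inequality is Pinsker's and the second follows from $\ln t\le t-1$. Since $q^r_i\ge\mu^r_i$, the vector $v=\E_{x\sim D}[f(x)\psi_x]$ satisfies
\[
\|v\|^2=\E_r\sum_{i,w}\frac{(p^r_i(w)-q^r_i(w))^2}{\mu^r_i(w)}
\ \ge\ \E_r\,\KL(p^r\,\|\,q^r)\ \ge\ 2\,\E_r\big[\TV(p^r,q^r)^2\big]\ \ge\ \frac29.
\]
The last step uses \eqref{eq:tv} and Jensen's inequality. Now apply Lemma~\ref{lem:hull}.
\end{proof}

The next lemma proves the remaining claim of Theorem~\ref{thm:quad}. It uses randomized response \cite{War65}: to report $a\in[-1,1]$, send a random sign with mean $a\tanh(\eps/2)$. This is an $\eps$-local randomizer.

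\begin{lem}
The class $C$ of all Boolean functions on $k$ points has $\mc(C)\ge\sqrt k$. For $\eps\in(0,1]$, it has a non-interactive $\eps$-LDP learner that succeeds with probability at least $2/3$ using $O(k/\eps^2)$ examples.
\end{lem}
\begin{proof}
An embedding with margin $1/M$ satisfies $\|\sum_xf(x)\Psi(x)\|^2\ge k^2/M^2$ for every $f$. The average of the left side over all $f$ is at most $k$, so $M\ge\sqrt k$.

The learner draws independent uniformly random functions $h_1,\dots,h_{12}\in C$. Each correlation $c_j=\E_{x\sim D}[f(x)h_j(x)]$ is a Rademacher sum, with $\E c_j^2=\sum_xD(x)^2\ge1/k$ and $\E c_j^4\le3(\E c_j^2)^2$. The Paley--Zygmund inequality gives $\Pr[c_j^2\ge1/(4k)]\ge3/16$. So some $|c_j|$ is at least $1/(2\sqrt k)$, except with probability at most $(13/16)^{12}<1/6$.

For each $j$, a separate group of $O(k/\eps^2)$ users reports $yh_j(x)$ by randomized response. By Chebyshev's inequality, this estimates all twelve correlations to within $1/(5\sqrt k)$, except with probability $1/6$. When both events hold, the estimate $\hat c_j$ of largest magnitude has $|\hat c_j|\ge 3/(10\sqrt k)$. Then $c_j$ is nonzero and has the sign of $\hat c_j$, so $\mathrm{sign}(\hat c_j)\,h_j$ has error $(1-|c_j|)/2<1/2$.
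\end{proof}

\section{Implications for communication constraints and statistical queries}\label{sec:other}
Section~\ref{sec:lower} used privacy only to bound the likelihood ratios. Short messages give such a bound too.

\begin{cor}
In Theorem~\ref{thm:main}, replace privacy by the requirement that each user sends one response in $\{0,1\}^\ell$. Then $n\ge\frac23\,\mc(C)/2^\ell$.
\end{cor}
\begin{proof}
Use the uniform distribution on $\{0,1\}^\ell$ in place of $R^r_i(\cdot\mid z_0)$. Then $\|\psi_x\|\le2^\ell$, and the rest of the proof is unchanged.
\end{proof}

A statistical query of tolerance $\tau$ \cite{Kea98} is a function $\phi\colon Z\to[-1,1]$. The oracle may answer with any value within $\tau$ of $\E_{x\sim D}[\phi(x,f(x))]$, and the learner must work with every such oracle. Following \cite{BF02}, write $\phi(x,y)=g(x)+yh(x)$, where $h(x)=(\phi(x,1)-\phi(x,-1))/2$. Both $g$ and $h$ take values in $[-1,1]$.

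\begin{thm}
Suppose that $C$ is closed under negation, and that a label-non-adaptive SQ algorithm with at most $m$ label-dependent queries and tolerance $\tau$ succeeds with probability at least $2/3$ on every target and distribution. Then $\mc(C)\le\sqrt{3m}/\tau$.
\end{thm}
\begin{proof}
We use the oracle of \cite{DF19}, which answers $\E_D[g]$ if $|\E_D[fh]|<\tau$ and answers exactly otherwise. Let $h^r_1,\dots,h^r_m$ come from the label-dependent queries on seed $r$, padded with zeros. The runs on $f$ and $-f$ with seed $r$ coincide unless $|\E_D[fh^r_i]|\ge\tau$ for some $i$. They cannot coincide if both succeed, so such an $i$ exists with probability at least $1/3$.

Set $\psi_x(r,i)=h^r_i(x)$, in the $L^2$ space of the seed and a uniform index. Then $\|\psi_x\|\le1$ and $\|\E_{x\sim D}[f(x)\psi_x]\|^2\ge\tau^2/(3m)$. Lemma~\ref{lem:hull} finishes the proof.
\end{proof}

For $\tau=1/m$ this gives Theorem~3.1 of \cite{DF19}, with $\sqrt3\,m^{3/2}$ in place of $6m^{3/2}$.

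\begin{rem}\label{rem:once}
The LDP lower bound, in either form, would be false if a user who has answered a label-dependent query could later be queried adaptively. Let every user first report $y$ by randomized response with parameter $\eps/2$. Later, ask a group of users to report $h(x)$ in the same way, for an adaptively chosen $h$. This second query ignores the label, yet the product of the two reports has mean $\tanh^2(\eps/4)\,\E_D[fh]$. Other users can estimate $\E_D[g]$. In this way any adaptive SQ algorithm is simulated with polynomial overhead, including the polynomial-time learner for decision lists \cite{Kea98}.
\end{rem}

\section{Discussion}
A label-non-adaptive private learner supplies its own large-margin embedding, and for $\eps\le 1$ the resulting bound $\Omega(\mc(C)^2/\eps^2)$ is the best possible in terms of margin complexity for error below $1/2$. We have not revisited the complementary result of \cite{DF19}, a label-non-adaptive algorithm that reaches small error with polynomially many examples.

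Our proof needs the label-dependent randomizers to be chosen independently of $f$ and $D$, so that one embedding serves all targets. With a second round of such queries, the randomizers depend on the first-round responses and this independence is lost. The argument therefore gives no bound for two-round protocols, a question raised in \cite{DF19}.

\end{document}
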